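# Training Fit as the Clock: A Short Proof That Cross-Example Testing Favors Shared Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Training-time testing evaluates the gradient of one example after a temporary descent step on another. In a one-neuron model, Anonymous (2026) shows that this rule learns more signal and less noise than same-example testing at a common training loss, and that same-example testing in turn beats ordinary training. We give a shorter, self-contained proof. With training fit as the clock, each averaged rule becomes a scalar equation for the memorized output $z$. The substitution $z\mapsto z+\eta z^2/18$, where $\eta$ is the length of the temporary step, turns the solution for one rule into a subsolution for the next. This gives the ordering and its margin in one step. Under the original hypotheses, the guaranteed risk gap at target residual $r_*$ with $n$ examples also improves from order $r_*^5\eta/n^2$ to order $r_*\eta/n^2$.

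## 1 Introduction

Two training rules can reach the same loss while memorizing different amounts of their data. Theorem 1 of Anonymous (2026) proves such a separation for three rules. Its proof, the only one we know, averages each rule over a cycle of updates and orders the slopes of the resulting curves at a common state.

Turning that order into a risk gap takes three more stages (Appendix C.3.3 of that paper). The proof bounds the derivatives of the slopes by differentiating through the normalized step. It then integrates a damped inequality over a short window. Finally, it converts a gap at equal nuisance weight into a gap at equal loss. This raises a question:

Q: *Can the rules be compared at equal loss from the start?*

They can, and all three stages disappear. Let $z_D$ be the nuisance output of the averaged rule $D$, as a function of the fit reached. We prove

$$z_{\rm self}\ge z_{\rm split}+\frac{\eta}{18}z_{\rm split}^2,\qquad z_{\rm ordinary}\ge z_{\rm self}+\frac{\eta}{18}z_{\rm self}^2. \tag{1}$$

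The same coordinates shorten the passage to finite updates, which no longer needs an estimate of the hitting-time error or a Lipschitz bound on the risk. Section 2 states the theorem, and Appendix A proves it in full.

## 2 Three Rules at Matched Fit

**Data and predictor.** The setting is that of Anonymous (2026). Let $u_0,\dots,u_M$ be an orthonormal basis of $\mathbb R^{M+1}$. An example is generated from independent uniform variables $y,v\in\{\pm1\}$ and $J\in\{1,\dots,M\}$. Its label is $y$, and its input $x$ consists of the patches $yu_0$ and $vu_J$ in random order. The predictor is

$$f_w(x)=h(y\,w^\top u_0)+h(v\,w^\top u_J),\qquad h(s)=s+s^3.$$

For an iid sample $S$ of size $n$, put $\ell_i(w)=\frac12(y_i-f_w(x_i))^2$ and $L_S=\frac1n\sum_i\ell_i$. Since $h$ is odd and $\mathbb E[yv]=0$, the population risk is

$$R=\tfrac12\big[(1-\kappa)^2+N\big],\qquad \kappa=h(w^\top u_0),\qquad N=\frac1M\sum_{j=1}^M h(w^\top u_j)^2. \tag{2}$$

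**Updates.** Let $g_i=\nabla\ell_i$ and $\phi=w-\eta g_i(w)/\max\{\|g_i(w)\|_2,\epsilon\}$. Training cycles through all ordered pairs $i\ne j$ in a fixed order. On the pair $(i,j)$, rule $D$ performs

$$w\leftarrow w-\frac{\alpha_D}{2}\big[g_i(w)+\tilde g\big],\qquad \tilde g=\begin{cases}g_j(w),&D=\text{ordinary},\\ g_i(\phi),&D=\text{self},\\ g_j(\phi),&D=\text{split}.\end{cases}$$

We call $(D,D_\circ)$ *adjacent* if it is (split, self) or (self, ordinary).

**Theorem 1** (Separation at matched fit). *Let $M\ge n\ge2$, $\rho\in(0,1)$, $r_*\in(0,1/2]$, $0<\eta\le r_*/32$, and $\epsilon=r_*/8$. Choose any rates $0<\alpha_D\le\alpha_0(n,r_*,\eta)$ and any $0<\sigma\le\sigma_0(n,r_*,\eta,\rho)$, with the thresholds given in (3). Start all three rules at one $w_0\sim\mathcal N(0,\sigma^2I)$, independent of $S$. Stop rule $D$ at the first step $\tau_D$ with $L_S\le r_*^2/2$, and let $\kappa_D,N_D,R_D$ be the values at that iterate $\widehat w_D$.*

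*With probability at least $1-\rho-n(n-1)/(2M)$, every rule satisfies*

$$\tau_D\le\frac{2\log(2/r_*)}{\alpha_D},\qquad r_*-160\,\alpha_D\le\sqrt{2L_S(\widehat w_D)}\le r_*,$$

*and both adjacent pairs satisfy*

$$\kappa_D>\kappa_{D_\circ},\qquad N_D<N_{D_\circ},\qquad R_{D_\circ}-R_D\ge\frac{r_*\eta}{16000\,n^2}.$$

*Moreover, every $|w^\top u_{J_i}|$ is strictly smaller at $\widehat w_D$ than at $\widehat w_{D_\circ}$, and the alignment $(w^\top u_0)^2/\|w\|_2^2$ is strictly larger.*

This implies the original theorem, including the detailed form in its Appendix C.2. There the gap is $r_*^5\eta/(6\cdot10^7n^2)$, the overshoot constant is $2^{16}$, and the thresholds $\alpha_0,\sigma_0$ are smaller than ours.

**Why equal fit helps.** Along an averaged trajectory, the fit $m$ is the sum of the signal output and the nuisance output $z$. A rule is described by the share $dz/dm$ of new fit that goes to the nuisance. Since $h$ is convex on $[0,\infty)$, moving fit from the signal to the nuisance makes the nuisance easier to learn. An existing gap between two rules therefore helps the comparison, and we never need to bound how quickly the share varies with $z$.

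## 3 Related Work

**Training-time testing.** The model and the separation theorem are due to Anonymous (2026), whose update builds on first-order MAML (Finn et al., 2017). From that proof we keep the active coordinates, the cycle-averaged flow, the expansion behind (9), and the cycle-by-cycle tracking argument. We rederive each of them. Our contribution is the comparison at equal fit in Lemma 2 and the shorter route to the checkpoints that it allows.

**Implicit bias of perturbed gradients.** Andriushchenko & Flammarion (2022) analyze the solutions selected by sharpness-aware minimization in diagonal linear networks. Chen et al. (2023) show that it suppresses noise memorization in a signal–noise model. Both works concern ascent perturbations, and we use neither result.

**Comparison and averaging.** Subsolutions and supersolutions are a textbook tool for scalar equations (Walter, 1998). Replacing small periodic updates by their average is also classical; see Mesquita & Slavík (2012) for general versions. We prove the elementary cases we need.

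## 4 Conclusion

With training fit as the clock, the separation of the three rules reduces to one pointwise inequality between scalar equations. The resulting proof is shorter and removes four powers of $r_*$ from the guaranteed risk gap.

## References

Maksym Andriushchenko and Nicolas Flammarion. Towards understanding sharpness-aware minimization. In *International Conference on Machine Learning*, 2022. arXiv:2206.06232.

Anonymous. T³: Training-time testing for data-constrained pretraining. Under review at ICLR 2027, 2026.

Zixiang Chen, Junkai Zhang, Yiwen Kou, Xiangning Chen, Cho-Jui Hsieh, and Quanquan Gu. Why does sharpness-aware minimization generalize better than SGD? *arXiv:2310.07269*, 2023.

Chelsea Finn, Pieter Abbeel, and Sergey Levine. Model-agnostic meta-learning for fast adaptation of deep networks. In *International Conference on Machine Learning*, 2017.

Jaqueline G. Mesquita and Antonín Slavík. Periodic averaging theorems for various types of equations. *Journal of Mathematical Analysis and Applications*, 387:862–877, 2012.

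Wolfgang Walter. *Ordinary Differential Equations*. Graduate Texts in Mathematics 182. Springer, 1998.

## A Proof of Theorem 1

### A.1 Constants and active coordinates

Put $K=n(n-1)$, $T=2\log(2/r_*)$, $E=e^{750T}$, and

$$\gamma=\frac{\eta}{16000\,n^2},\qquad \delta=\frac{\gamma}{13},\qquad \alpha_0=\frac{\delta}{80KE},\qquad \sigma_0=\frac{\delta}{2E\sqrt{2\log(2(n+1)/\rho)}}. \tag{3}$$

Then $\gamma\le\eta\le r_*/32\le1/64$ and $160\alpha_0\le\delta$. On $[-1,1]$ we use $|h|\le2$, $1\le h'\le4$, and $|h''|\le6$.

The indices $J_1,\dots,J_n$ are distinct except with probability at most $n(n-1)/(2M)$. When they are, $a=w^\top u_0$ and $b_i=y_iv_i\,w^\top u_{J_i}$ are orthonormal coordinates. In terms of $\theta=(a,b_1,\dots,b_n)$,

$$\ell_i=\tfrac12r_i^2,\qquad r_i=1-h(a)-h(b_i),\qquad g_i=-r_i\big(h'(a)e_0+h'(b_i)e_i\big). \tag{4}$$

No rule moves the other coordinates of $w$. Given $S$, the entries of the initial vector $\theta_0$ are $\mathcal N(0,\sigma^2)$. The Gaussian tail bound and a union bound give $\|\theta_0\|_\infty\le\delta/(2E)$ except with probability at most $\rho$. We assume both events. The rest of the proof is deterministic.

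### A.2 One scalar equation per rule

Describe a symmetric state $(a,b,\dots,b)$ by its *fit* $m=h(a)+h(b)$ and its *nuisance output* $z=h(b)$. Its residual is $r=1-m$. We work in the triangle

$$\Omega=\{(m,z):0\le z\le m\le1-r_*/2\}.$$

Write $A=h'(a)$, $B=h'(b)$, and $q=\sqrt{A^2+B^2}$. Since $h(0.7)>1$, on $\Omega$ we have $a,b\in[0,0.7]$, $A,B\in[1,5/2]$, and $q\le4$.

**The averaged flow.** On $\Omega$, $\|g_i\|_2=rq>\epsilon$. The temporary step therefore moves coordinates $0$ and $i$ to

$$a^+=a+\eta A/q,\qquad b^+=b+\eta B/q.$$

The second gradient $\tilde g$ reads the two coordinates $(\tilde a,\tilde b)$, equal to $(a,b)$ for ordinary, $(a^+,b^+)$ for self, and $(a^+,b)$ for split. Define

$$\tilde r=1-h(\tilde a)-h(\tilde b),\qquad \omega=\frac{\tilde r}{r+\tilde r},$$

$$\bar A=(1-\omega)A+\omega h'(\tilde a),\qquad \bar B=(1-\omega)B+\omega h'(\tilde b).$$

The temporary step raises each coordinate by at most $\eta$, so $0\le r-\tilde r\le8\eta\le r/2$. Together with $6\eta<0.1$, this gives

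$$\tfrac13\le\omega\le\tfrac12,\qquad A\le\bar A\le A+0.1,\qquad B\le\bar B\le B+0.1. \tag{5}$$

Each index occupies each position in a fraction $1/n$ of the pairs. By (4), the cycle average of the update directions is thus the same in every nuisance coordinate, and its flow is

$$\dot a=\frac{r+\tilde r}{2}\,\bar A,\qquad \dot b=\frac{r+\tilde r}{2n}\,\bar B. \tag{6}$$

Start this flow at zero. On $\Omega$ both velocities are positive and $-\dot r=A\dot a+B\dot b\ge r/2$. Hence the flow stays in $\Omega$ until it reaches $r=r_*/2$, at a time $t_D\le T$.

**Changing the clock.** As a function of $m\in[0,1-r_*/2]$, the nuisance output solves

$$z_D'=F_D(m,z_D),\quad z_D(0)=0,\qquad\text{where}\quad F_D=\frac1{1+W},\quad W=n\,\frac AB\cdot\frac{\bar A}{\bar B}. \tag{7}$$

We use the usual comparison principle. Suppose $\underline z$ and $\overline z$ are $C^1$, start at zero, and have graphs in $\Omega$. If $\underline z'\le F_D(m,\underline z)$ and $\overline z'\ge F_D(m,\overline z)$, then $\underline z\le\overline z$. Indeed, $F_D$ is smooth on $\Omega$ and so has some Lipschitz constant $\Lambda$. The function $e^{-\Lambda m}(\underline z-\overline z)$ starts at zero and is nonincreasing wherever it is positive, so it is never positive.

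By (5), $1+W\le1+6.5n\le7n$ on $\Omega$. Where $b\le a$ we also have $\tilde b\le\tilde a$, hence $W\ge n\ge2$. Thus $m/3$ is a supersolution, and

$$\frac m{7n}\le z_D(m)\le\frac m3. \tag{8}$$

### A.3 A shifted solution is a subsolution

Let $\Psi(z)=z+\eta z^2/18$.

**Lemma 2** (Comparison at equal fit). *If $(D,D_\circ)$ is adjacent, $(m,z)\in\Omega$, and $z\le m/3$, then*

$$F_{D_\circ}(m,\Psi(z))\ge\Psi'(z)\,F_D(m,z).$$

*Proof.* Unmarked quantities refer to rule $D$ at $(m,z)$. Those marked $\circ$ refer to rule $D_\circ$ at $(m,\Psi(z))$. The two states have the same residual $r$. Since $z\le\Psi(z)\le\min\{z+\eta,\,m/2\}$ and $h'\ge1$,

$$b\le b_\circ\le a_\circ\le a\le a_\circ+\eta.$$

In particular, $A/B\ge A_\circ/B_\circ$ and $W_\circ\ge2$. It suffices to prove

$$\bar A/\bar B\ge(1+\eta z/6)\,\bar A_\circ/\bar B_\circ, \tag{$*$}$$

because then $W\ge(1+\eta z/6)W_\circ$, and so $(1+W)/(1+W_\circ)\ge1+\eta z/9=\Psi'(z)$.

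For the self rule at any state of $\Omega$, expanding $h'(a^+)$ and $h'(b^+)$ with $\zeta=\eta/q$ gives

$$\bar A/A=1+\omega(6\zeta a+3\zeta^2A),\qquad \bar B/B=1+\omega(6\zeta b+3\zeta^2B). \tag{9}$$

Here $6\omega\zeta\ge\eta/2$, since $\omega\ge1/3$ and $q\le4$.

*Self against ordinary.* We have $\frac52(a-b)\ge h(a)-h(b)=m-2z\ge z$. So (9) gives $\bar A/A-\bar B/B\ge\eta z/5$. Dividing by $\bar B/B\le1.1$ yields $\bar A/\bar B\ge(1+\eta z/6)A/B$. This proves $(*)$, because $A/B\ge A_\circ/B_\circ=\bar A_\circ/\bar B_\circ$.

*Split against self.* We have $\frac52b_\circ\ge z$ and $\bar B=B\le B_\circ$. So (9) gives $\bar B_\circ\ge(1+\eta z/5)\bar B$, and it remains to show $\bar A\ge\bar A_\circ$.

For both rules, $\bar A=(1-\omega)A+\omega h'(a^+)$, which is nondecreasing in $A$, $a^+$, and $\omega$. We know $A\ge A_\circ$. Also $a^+\ge a_\circ^+$, because $A/q$ increases with $A/B$. Finally $\omega\ge\omega_\circ$, because

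$$r-\tilde r=h(a^+)-h(a)\le\eta\,h'(a^+)\le\eta\big(A_\circ+\tfrac3{16}\big)\le\eta\,q_\circ\le r-\tilde r_\circ.$$

The second inequality uses $a^+\le a_\circ+2\eta$ and $12\eta\le3/16$. The third uses $(A_\circ+\frac3{16})^2\le A_\circ^2+1$, which holds as $A_\circ\le5/2$. The last is convexity of $h$ on $[0,\infty)$, since $A_\circ(a_\circ^+-a_\circ)+B_\circ(b_\circ^+-b_\circ)=\eta q_\circ$. □

By (8), Lemma 2, and the chain rule, $\Psi(z_D)$ is a subsolution of the equation for $D_\circ$. Hence $z_{D_\circ}\ge\Psi(z_D)$, which is (1). At the target, (8) gives $z_D^*:=z_D(1-r_*)\ge1/(14n)$, so

$$z_{D_\circ}^*-z_D^*\ge\frac{\eta}{18\,(14n)^2}\ge4\gamma. \tag{10}$$

### A.4 From the flow to the checkpoints

Fix a rule $D$, with rate $\alpha$, iterates $\theta_k$, and averaged flow $\bar\theta(t)$. Norms and Lipschitz constants refer to the maximum norm unless stated otherwise.

**Bounds on an update.** On $[-1,1]^{n+1}$, each $r_i$ is bounded by $5$ and is $8$-Lipschitz. So $g_i$ is bounded by $20$ and has Lipschitz constant $8\cdot4+5\cdot6=62$.

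The temporary displacement is $-\eta$ times the Euclidean projection of $g_i/\epsilon$ onto the unit ball. This projection is nonexpansive in the Euclidean norm, $\eta/\epsilon\le1/4$, and $g_i$ is supported on two coordinates. Hence $\phi$ has Lipschitz constant at most $1+62\sqrt2/4<23$.

On $[-0.8,0.8]^{n+1}$, every update direction is therefore bounded by $V=20$ and has Lipschitz constant at most $62(1+23)/2<L:=750$. Extend the directions to $\mathbb R^{n+1}$ by clipping their arguments to this cube, which preserves both bounds.

**Tracking.** Consider the clipped iteration, and put $H=K\alpha$. Over one cycle, the iterate and the flow each move by $H$ times the averaged direction at their own starting point, up to an error of $LVH^2/2$. Their distance $d_p$ after $p$ cycles thus satisfies

$$d_{p+1}+VH\le(1+LH)(d_p+VH).$$

An incomplete cycle adds at most $2VH$. For all $k\alpha\le t_D$, we obtain

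$$\|\theta_k-\bar\theta(k\alpha)\|\le E\big(\|\theta_0\|+2VH\big)\le\delta. \tag{11}$$

The flow lies in $[0,0.7]^{n+1}$, so clipping never acts and (11) holds for the true iterates.

**Stopping.** The function $Q=\sqrt{2L_S}$ is the root mean square of the $r_i$. It is $8$-Lipschitz on the cube and equals $1-m$ along the flow. Initially $Q(\theta_0)\ge1-8\delta>r_*$. At $k=\lfloor t_D/\alpha\rfloor$,

$$Q(\theta_k)\le r_*/2+8(\delta+20\alpha)\le r_*/2+9\delta<r_*.$$

So $1\le\tau_D\le t_D/\alpha\le T/\alpha$. One step changes $Q$ by at most $160\alpha$, which gives $r_*-160\alpha\le Q(\theta_{\tau_D})\le r_*$.

By (11), the fit of the flow at time $\tau_D\alpha$ is then within $9\delta$ of $1-r_*$. Its outputs $z_D(m)$ and $m-z_D(m)$ are $1$-Lipschitz in $m$ by (7). The outputs of the iterate differ from them by at most $4\delta$. Since $13\delta=\gamma$, at the checkpoint

$$\big|\kappa_D-(1-r_*-z_D^*)\big|\le\gamma,\qquad \big|h(b_i)-z_D^*\big|\le\gamma\quad(1\le i\le n). \tag{12}$$

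**Features and risk.** Let $(D,D_\circ)$ be adjacent. By (10) and (12), $\kappa_D-\kappa_{D_\circ}\ge2\gamma$, and each $|h(b_i)|$ is smaller under $D$ than under $D_\circ$ by at least $2\gamma$. The unobserved coordinates agree, so $N_D<N_{D_\circ}$.

By (8) and (12), $\kappa_{D_\circ}\ge1/3-\gamma>0$. Since $h$ is odd and increasing, rule $D$ has strictly larger $|a|$ and strictly smaller $|b_i|$ for every $i$. Its alignment is therefore strictly larger.

Finally, $1-\kappa_D\ge r_*-\gamma\ge r_*/2$ by (12), so (2) gives

$$R_{D_\circ}-R_D\ge\tfrac12\big[(1-\kappa_{D_\circ})^2-(1-\kappa_D)^2\big]\ge(1-\kappa_D)(\kappa_D-\kappa_{D_\circ})\ge r_*\gamma.\qquad\square$$

### A.5 Scope

We have not optimized the constants and do not claim that the gap is sharp. As in the original theorem, the thresholds $\alpha_0$ and $\sigma_0$ are far below practical values, and the result concerns this one-neuron model only.
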